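# Triangle-Densest-k-Subgraph Is Harder Than Densest-k-Subgraph: Polynomial Gaps, a Pooling Reduction, and Application to Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle-densest-k-subgraph problem (TDkS) asks for $k$ vertices of a graph that induce as many triangles as possible. Its edge-based counterpart (DkS) can be approximated within $n^{1/4+\epsilon}$, and this is optimal under the Dense versus Random conjecture. Under the same conjecture, we prove that TDkS cannot be approximated within $n^{3/8-\epsilon}$ on unweighted graphs, or within $n^{1/2-\epsilon}$ when triangles have weights. This separates the two problems by a polynomial factor. We use the conjecture in its adversarial form, where the hidden dense subgraph is arbitrary and may contain no triangle. Our reduction creates triangles from small trees, which no dense subgraph can avoid. It also shows that the adversarial conjecture for graphs implies the one for hypergraphs, which was posed as a separate assumption. In particular, the tight $m^{1/4-\epsilon}$ hardness of Minimum k-Union follows from the graph conjecture alone.

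## Introduction

Dense subgraph discovery is a basic task in graph mining, and users often want to prescribe the size of the answer. The standard formulation is DkS, which seeks $k$ vertices inducing the most edges. It admits an $O(n^{1/4+\epsilon})$-approximation (Bhaskara et al. 2010). The obstacle to doing better is a distinguishing problem: no efficient method is known for telling a random graph from a graph that contains a small, moderately dense subgraph. The Dense versus Random conjecture (Chlamtáč, Dinitz, and Krauthgamer 2012) asserts that none exists.

Triangles are often better evidence of cohesion than edges, which led Konar and Sidiropoulos (2022) to introduce TDkS. They raised the inapproximability factor of Manurangsi (2017) for DkS to the power $3/2$, and argued that TDkS is the harder problem. However, both factors are $n^{o(1)}$, and comparing two lower bounds cannot separate two problems. A separation requires a lower bound for TDkS that exceeds the *upper* bound for DkS.

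Is TDkS really harder than DkS? Does the hardness of higher-order density problems need assumptions of its own, or does it follow from hardness for edges? Our contributions are as follows.

• **Separation:** Under the Dense versus Random conjecture, unweighted TDkS has no $n^{3/8-\epsilon}$-approximation. Thus the power $3/2$ applies to the optimal ratio $n^{1/4}$ for DkS. With triangle weights, as in the original formulation, the bound rises to $n^{1/2-\epsilon}$.

• **From graphs to hypergraphs:** For every rank, every density and every size $k=n^\kappa\le\sqrt n$, the Hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz, and Makarychev (2017) follows from the conjecture for graphs.

• **The exponent 3/8:** We show that reductions of our type cannot exceed $3/8$ on regular tripartite graphs with at least as many triangles as a random graph of the same degrees.

| Problem | A known ratio | Hardness under the graph conjecture |
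|---|---|---|
| DkS | $n^{1/4+\epsilon}$ | $n^{1/4-\epsilon}$ (known) |
| Unweighted TDkS | $n^{0.698}$ | $n^{3/8-\epsilon}$ (Theorem 1) |
| Weighted TDkS | $n^{0.698}$ | $n^{1/2-\epsilon}$ (Theorem 3) |
| Minimum k-Union, $m$ sets | $m^{1/4+\epsilon}$ | $m^{1/4-\epsilon}$ (Theorem 3) |

Table 1: Summary. The ratios are from Bhaskara et al. (2010), Chlamtáč et al. (2016), and Chlamtáč, Dinitz, and Makarychev (2017).

Counting trees with fixed leaves is the central idea of Bhaskara et al. (2010). They use it to *find* dense subgraphs above the log-density threshold, whereas we use it to *transport* dense subgraphs just below that threshold. We also use the double counting of Kővári, Sós, and Turán (1954), and the standard view of a vertex in a bipartite graph as a hyperedge. The bounds in Theorem 3 were known under the hypergraph conjecture and as Sherali–Adams gaps (Chlamtáč, Dinitz, and Makarychev 2017; Chlamtáč and Manurangsi 2018).

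Our results have two limitations. They rest on an average-case conjecture, and we do not give a worst-case algorithm matching the exponent $3/8$.

## Primer on Dense versus Random

Let $\mathcal G_r(n,q)$ be the random $r$-uniform hypergraph on $n$ vertices that contains each $r$-set independently with probability $q$. Fix $0<\beta<\alpha<r-1$ and $0<\kappa\le 1/2$, and put $k=\lfloor n^\kappa\rfloor$. We say that $\mathrm{DvR}(r,\alpha,\beta,\kappa)$ is *easy* if some randomized polynomial-time algorithm does both of the following with probability $1-o(1)$.

- It answers "random" on a sample from $\mathcal G_r(n,n^{\alpha-r+1})$.
- It answers "dense" on *every* $r$-uniform hypergraph on $n$ vertices in which some $k$ vertices span at least $k^{1+\beta}$ hyperedges.

**Conjecture 1 (Dense versus Random).** *For all $0<\beta<\alpha<1$ and $0<\kappa\le1/2$, the problem $\mathrm{DvR}(2,\alpha,\beta,\kappa)$ is not easy.*

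This is the form given as Conjecture 1.4 in Chlamtáč, Dinitz, and Makarychev (2017). Their Conjecture 1.5 is the extension to all $r$. Evidence includes sum-of-squares lower bounds (Jones et al. 2023) and low-degree lower bounds (Dhawan, Mao, and Wein 2023). By "Conjecture 1 at $(\alpha,\kappa)$" we mean the statement for those two values and all $\beta<\alpha$.

Because the dense input is adversarial, this is a weaker assumption than the hardness of detecting a randomly planted subgraph. In particular, a reduction may not assume that the dense subgraph has any triangles.

We write "w.h.p." for probability $1-o(1)$. Besides the usual Chernoff bounds, we use the following form. If $\xi$ is a sum of independent indicators, then

$$\Pr[\xi\ge t]\le e^{-t}\qquad\text{whenever } t\ge e^2\,\mathbb E\xi. \tag{1}$$

## Problem Statement

Given an $n$-vertex graph, a size $k$, and a positive weight for each triangle, TDkS asks for $k$ vertices that maximize the total weight of the induced triangles. In the unweighted problem, every weight is one. Throughout, approximation algorithms run in polynomial time and may be randomized, with success probability at least $1/2$.

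**Theorem 1.** *Assume Conjecture 1 at $(3/5,1/2)$. For every $\epsilon>0$, unweighted TDkS has no $n^{3/8-\epsilon}$-approximation, even on tripartite graphs with $k=\Theta(\sqrt n)$.*

Since DkS has an $O(n^{1/4+\epsilon})$-approximation, the two problems differ in approximability by a factor of at least $n^{1/8-\epsilon}$, for every $\epsilon>0$. Our next result removes the need for a separate hypergraph assumption.

**Theorem 2.** *Let $r\ge2$, $0<\beta<\alpha<r-1$ and $0<\kappa\le1/2$. Let $M,j$ be positive integers such that $\theta=M/j$ satisfies*

$$1+\alpha<\theta<r,\qquad (1-\kappa)\theta<1+\alpha-\kappa(1+\beta). \tag{2}$$

*If Conjecture 1 holds at $(1-1/M,\kappa)$, then $\mathrm{DvR}(r,\alpha,\beta,\kappa)$ is not easy.*

Every rational $\theta$ slightly above $1+\alpha$ satisfies (2). Hence Conjecture 1 implies its analogue for all $r$.

Recall that Densest k-Subhypergraph asks for $k$ vertices spanning the most hyperedges. Minimum k-Union asks for a prescribed number of sets, out of $m$ given sets, whose union is smallest.

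**Theorem 3.** *Let $\epsilon>0$. Under Conjecture 1 at $(1/2,1/2)$:*

*(a) weighted TDkS has no $n^{1/2-\epsilon}$-approximation;*

*(b) Minimum k-Union has no $m^{1/4-\epsilon}$-approximation.*

*Under Conjecture 1 at $(\alpha,1/2)$ for all $\alpha$:*

*(c) for every fixed $r\geq 2$, Densest k-Subhypergraph on $r$-uniform hypergraphs has no $n^{(r-1)/4-\epsilon}$-approximation.*

Parts (a) and (b) use exactly the case of the conjecture that gives the $n^{1/4}$ barrier for DkS. All proofs appear in the supplement.

## The Pooling Reduction

Let $G$ be the input graph on $N$ vertices, and let $p$ be the edge probability in the random case. Set $\Lambda=\lceil\ln^2N\rceil$. The idea is to guess a few vertices of the hidden subgraph and use them to define small vertex sets, called pools. Other vertices are then described by their neighbors in these pools.

A *pattern* is a fixed rooted tree $T$ with $\tau$ vertices. The children of the root are *ports*, and the leaves are *pins*. No port is a leaf, and each port $i$ has an *order* $j_i\in\{1,2\}$. Write $s$, $b$ and $f$ for the numbers of ports, pins and edges. We use two patterns.

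- **$T_{M,s}$, with $p=N^{-1/M}$.** There are $s$ ports of order 1, each with $M-1$ pins as its children. Thus $b=s(M-1)$ and $f=sM$.
- **$T_\triangle$, with $p=N^{-2/5}$.** Port 0 has order 2, and ports $1,\dots,4$ have order 1. Every port has a child whose own children are two pins. Each of ports $1,\dots,4$ also has one pin as a child. Thus $s=5$, $b=14$ and $f=24$.

Color the vertices of $G$ independently and uniformly with the vertices of $T$. Vertices colored by the root are *hubs*. A *copy* of a subtree of $T$ is an embedding into $G$ that sends each tree vertex to a vertex of that color. A *pinning* $\sigma$ assigns to each pin a vertex of its color.

The *pool* $P_i=P_i(\sigma)$ is the set of images of port $i$ in copies of the subtree rooted at $i$ that agree with $\sigma$. Pools do not depend on any edge incident to a hub. A *star* is a hub together with one of its neighbors in each pool.

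Call the colored graph *tame* if the following hold for every pinning and every port $i$.

- **(T1)** Each vertex of $P_i$ arises from at most $\Lambda$ of the copies defining $P_i$.
- **(T2)** Any $j_i$ distinct hubs have at most $\Lambda$ common neighbors in $P_i$.
- **(T3)** $p^{-j_i}/(2\tau^2)\le|P_i|\le p^{-j_i}$.

Since $T$ is fixed, tameness can be checked in polynomial time.

**Lemma 1.** *For either pattern and its associated $p$, the graph $\mathcal G_2(N,p)$ is tame w.h.p.*

We may therefore answer "dense" whenever the check fails. When it succeeds, any dense subgraph produces many stars on few pool vertices.

**Lemma 2.** *Let $G$ be any graph in which some $K$ vertices induce average degree at least $D\ge N^{\Omega(1)}$. W.h.p. over the coloring, either $G$ is not tame, or there are a pinning and sets $S_i\subseteq P_i$ such that*

$$|S_i|=O\big(\Lambda (K/D)^{j_i}\big),$$

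*and $\Omega(\Lambda^{-s}K^{1-b}D^{f})$ stars have all their pool vertices in the sets $S_i$.*

Finally, we assign labels, separately for each pinning. A hub is *active* if it has a neighbor in every pool of order 1. Each active hub independently chooses a uniformly random neighbor in each such pool, and these are its *labels*. A star is *selected* if its vertices in the pools of order 1 are the labels of its hub. Two facts follow directly.

- **(L1)** If $G$ is tame, each star is selected with probability at least $\Lambda^{-s}$, by (T2). Different hubs choose independently.
- **(L2)** If $G$ is random and we condition on pools satisfying (T3), each hub is independently active with probability $\Omega(1)$. The labels of active hubs are independent and uniform in their pools. They are also independent of the edges from hubs to a pool of order 2.

## Algorithm: From Edges to Triangles

Use the pattern $T_\triangle$, and set $\nu=N^{4/5}$ and $k=\lfloor\sqrt\nu\rfloor$. For each pinning $\sigma$, define a tripartite graph $\Gamma_\sigma$ with parts

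$$X=P_0,\qquad Y=P_1\times P_2,\qquad Z=P_3\times P_4.$$

By (T3), each part has between $\Omega(\nu)$ and $\nu$ vertices. The labels of an active hub $w$ specify vertices $y(w)\in Y$ and $z(w)\in Z$. Join these two vertices to each other, and join both to every $G$-neighbor of $w$ in $X$.

Every selected star gives a triangle. However, edges contributed by different hubs also form triangles, and these cannot be removed from an unweighted objective. The next lemma shows that they are harmless at our choice of densities.

**Lemma 3.** *Let $G\sim\mathcal G_2(N,N^{-2/5})$. W.h.p., for every pinning, no pair in $Y\times Z$ is specified by more than $\Lambda$ hubs, and every $k$ vertices of $\Gamma_\sigma$ induce at most $2k\Lambda^5$ triangles.*

> **Algorithm 1: Distinguisher**
>
> **Input:** A graph $G$ and an approximation algorithm $\mathcal A$ for TDkS.
>
> 1. Color $G$. If it is not tame, answer "dense".
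> 2. For each pinning, choose labels and build $\Gamma_\sigma$. If more than $\Lambda$ hubs specify the same pair in $Y\times Z$, answer "dense".
> 3. Run $\mathcal A$ independently $N$ times on each $(\Gamma_\sigma,k)$. If any returned set induces more than $2k\Lambda^5$ triangles, answer "dense".
> 4. Otherwise, answer "random".

**Lemma 4.** *Fix $0<\eta\le1/100$. Let $G$ be any graph in which $\lfloor\sqrt N\rfloor$ vertices induce average degree at least $N^{3/10-\eta}$. W.h.p., either Algorithm 1 stops in step 1 or 2, or some $\Gamma_\sigma$ has $k$ vertices inducing at least $N^{7/10-31\eta}$ triangles.*

The optimum is thus at most about $\nu^{1/2}$ in the random case, and at least about $\nu^{7/8}$ in the dense case. This gives the exponent $3/8$.

## Discussion

In the random case, $\Gamma_\sigma$ has about $t=\nu^{7/4}$ triangles, and Lemma 4 supplies about $\sqrt t$ in the dense case. This square-root relation is characteristic of the log-density threshold at $k=\sqrt n$. Could other densities give a larger gap? The following result limits that possibility.

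**Proposition 1.** *Consider a tripartite graph with $t$ triangles and parts of size $n=k^2$, in which the graph between parts $i$ and $j$ is $d_{ij}$-regular. If $t\ge d_{12}d_{13}d_{23}>0$, then some set of at most $3k$ vertices induces at least $\sqrt t\,n^{-3/8}$ triangles.*

A random tripartite graph with these degrees has about $d_{12}d_{13}d_{23}$ triangles. A reduction with regular tripartite outputs and the square-root relation can therefore beat $3/8$ only by producing graphs with fewer triangles than their densities predict. The graphs of Ruzsa and Szemerédi (1978) are of this kind. We do not know whether such graphs can give harder instances.

## Conclusions

Under the conjecture that determines the approximability of DkS, maximizing triangles is polynomially harder than maximizing edges. The same conjecture implies its hypergraph analogue for $k\le\sqrt n$, and with it the tight hardness of Minimum k-Union. The main open question is whether unweighted TDkS has an $n^{3/8+\epsilon}$-approximation.

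## Supplement

Throughout, $N$ is sufficiently large. An event is *overwhelmingly likely* if it fails with probability $N^{-\omega(1)}$. Such events hold w.h.p. for all pinnings at once, since there are at most $N^b$ pinnings.

### A. Proof of Lemma 1

Condition on a coloring whose classes all have size $(1+o(1))N/\tau$, and fix a pinning. Each estimate below is overwhelmingly likely.

For $T_{M,s}$, the size of a pool is binomial with mean $(1+o(1))Np^{M-1}/\tau=(1+o(1))p^{-1}/\tau$. This gives (T3). Property (T1) is immediate.

For $T_\triangle$, fix a port. Let $C$ be the set of vertices that have the color of its non-pin child and are adjacent to both pins of that child. Then $|C|=(1+o(1))N^{1/5}/\tau$.

Given $C$, each vertex of the port's color independently has a neighbor in $C$ with probability $(1+o(1))|C|p$. By (1), none has more than $\Lambda$ such neighbors, which gives (T1). It also follows that $|P_0|=(1+o(1))N^{4/5}/\tau^2$. For $i\ge1$, the extra pin contributes a factor $p$, so $|P_i|=(1+o(1))N^{2/5}/\tau^2$. This gives (T3).

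For both patterns, the edges incident to hubs remain unexposed. The number of common neighbors of $j_i$ hubs in $P_i$ is therefore binomial with mean at most one. Now (1) and a union bound give (T2). ∎

### B. Proof of Lemma 2

The dense subgraph contains a subgraph $H$ of minimum degree at least $D/2$. Let $h=|V(H)|$, so $D/2\le h\le K$, and put $d=\lfloor D/(4\tau)\rfloor$. W.h.p., $H$ contains at least $h/(2\tau)$ hubs, and every vertex of $H$ has at least $d$ neighbors in $H$ of each color. Assume this, and assume that $G$ is tame.

Building copies from the root downward shows that $H$ contains at least $hd^f/(2\tau)$ copies of $T$. Their pins take at most $h^b$ values. Hence some pinning agrees with at least

$$h^{1-b}d^f/(2\tau)=\Omega(K^{1-b}D^f)$$

of these copies. Fix that pinning and put $S_i=P_i\cap V(H)$. Each copy gives a star with pool vertices in the sets $S_i$. By (T1), a star arises from at most $\Lambda^s$ copies. This proves the lower bound on the number of stars.

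To bound $|S_i|$, count pairs consisting of a vertex of $S_i$ and a set of $j_i$ hubs in $H$ adjacent to it. By (T2),

$$|S_i|\binom d{j_i}\le\Lambda\binom K{j_i}.$$

Thus $|S_i|=O(\Lambda(K/D)^{j_i})$. ∎

### C. Proof of Lemma 3

Fix a pinning and condition on pools satisfying (T3). Recall that $p=\nu^{-1/2}$ and that there are at most $\nu^{5/4}$ hubs.

**The labels.** Let $F$ be the bipartite multigraph on $Y\cup Z$ with one edge $y(w)z(w)$ for each active hub $w$. By (L2), the following are overwhelmingly likely, for a suitable constant $C$.

(a) Every degree in $F$ is at most $\Delta=C\nu^{1/4}$.

(b) Every edge of $F$ has multiplicity at most $\Lambda$.

(c) Every set of at most $k$ vertices spans at most $k\Lambda$ edges of $F$.

Indeed, the corresponding means are $O(\nu^{1/4})$, $O(\nu^{-3/4})$ and $O(\nu^{1/4})$. Apply (1) in each case. For (c), the failure probability $e^{-k\Lambda}$ survives a union bound over at most $N^k$ sets. Property (b) is the first assertion of the lemma. Now fix $F$ satisfying (a)–(c).

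**Neighborhoods have small degree.** Let $\xi_{wx}$ indicate that hub $w$ is adjacent in $G$ to $x\in X$. These are independent Bernoulli variables with mean $p$. A vertex $v\in Y\cup Z$ is adjacent to $x$ in $\Gamma_\sigma$ exactly when $\xi_{wx}=1$ for some edge $w$ of $F$ at $v$.

Fix $x$ and $v$. The distinct $F$-neighbors of $v$ lie on one side of $F$, so their sets of incident edges are disjoint. The number of them adjacent to $x$ is therefore a sum of independent indicators, with mean at most $\Delta^2p=C^2$. By (1), the following is overwhelmingly likely.

(d) For every $x\in X$, the simple graph induced by $F$ on the neighbors of $x$ has maximum degree at most $\Lambda$.

**Independent triangles.** We continue to condition on $F$, but do not condition on (d). Fix a set $S$ of $k$ vertices. A *candidate* is a pair $(x,yz)$ with $x\in S\cap X$, where $y,z\in S$ are adjacent in $F$. By (c), there are at most $k^2\Lambda$ candidates.

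A candidate is a triangle only if either one hub joins $x$ to both $y$ and $z$, or two different hubs supply these two edges. This has probability at most

$$\Lambda p+(\Delta p)^2\le2\Lambda p.$$

Call a family of candidates *separated* if, for each $x$, its pairs $yz$ form an induced matching of $F$. The events that the members of a separated family are triangles depend on disjoint sets of variables $\xi_{wx}$. To see this, note that a shared variable would belong to an edge of $F$ joining two edges of the same induced matching. These events are thus independent.

Put $\ell=k\Lambda^3$. Since $kp\le1$, the probability that some separated family of $\ell$ candidates consists entirely of triangles is at most

$$\binom{k^2\Lambda}{\ell}(2\Lambda p)^\ell\le\left(\frac{2ek\Lambda^2}{\ell}\right)^\ell\le e^{-\ell}.$$

A union bound over at most $N^k$ sets shows that it is overwhelmingly likely that no $S$ has such a family.

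**All triangles.** A graph of maximum degree at most $\Lambda$ has an induced matching containing at least a $1/(2\Lambda^2)$ fraction of its edges. This follows by choosing edges greedily, since each choice excludes at most $2\Lambda^2$ edges.

The triangles in $S$ containing $x$ correspond to the edges of the simple graph induced by $F$ on the neighbors of $x$ in $S$. Apply the matching bound to each of these graphs, using (d). If $S$ had more than $2\Lambda^2\ell$ triangles, it would contain a separated family of $\ell$ triangles. Hence it has at most $2k\Lambda^5$. ∎

### D. Proofs of Lemma 4 and Theorem 1

**Lemma 4.** Apply Lemma 2 with $K=\lfloor\sqrt N\rfloor$ and $D=N^{3/10-\eta}$. Unless step 1 stops, we obtain a pinning and sets $S_0,\dots,S_4$ such that

$$R=S_0\cup(S_1\times S_2)\cup(S_3\times S_4)$$

has $O(\Lambda^2N^{2\eta}k)$ vertices. The number of stars with pool vertices in the sets $S_i$ is

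$$\Omega(\Lambda^{-5}K^{-13}D^{24})=\Omega(\Lambda^{-5}N^{7/10-24\eta}).$$

By (L1), the expected number of these that are selected is at least $N^{7/10-24\eta-o(1)}$. The hubs contribute independently, and each contributes at most $|S_0|\le N^{2/5+2\eta+o(1)}$. Since $26\eta<3/10$, a Chernoff bound shows that w.h.p. at least half the expected number are selected.

Each of these selected stars gives a triangle in $R$. Unless step 2 stops, a triangle arises in this way from at most $\Lambda$ hubs. So $R$ induces at least $N^{7/10-24\eta-o(1)}$ distinct triangles.

If $|R|\le k$, extend $R$ to a set of size $k$. Otherwise, a uniformly random $k$-subset of $R$ retains each triangle with probability $\Omega((k/|R|)^3)\ge N^{-6\eta-o(1)}$. In either case, some $k$ vertices induce at least $N^{7/10-31\eta}$ triangles. ∎

**Theorem 1.** Suppose that $\mathcal A$ has ratio $n^{3/8-\epsilon}$, where we may assume $\epsilon<3/8$. Set $\eta=\epsilon/50$ and $\beta=3/5-2\eta$. We show that Algorithm 1, which runs in polynomial time, solves $\mathrm{DvR}(2,3/5,\beta,1/2)$.

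On random inputs, it answers "random" w.h.p., by Lemmas 1 and 3.

Every dense input satisfies the hypothesis of Lemma 4. If step 3 is reached, each $\Gamma_\sigma$ has at most $3N^{4/5}$ vertices. Thus w.h.p. some call to $\mathcal A$ returns a set with at least

$$\frac{N^{7/10-31\eta}}{(3N^{4/5})^{3/8-\epsilon}}=\Omega(N^{2/5+9\eta})$$

triangles. This exceeds $2k\Lambda^5$, so the answer is "dense". This contradicts Conjecture 1 at $(3/5,1/2)$. ∎

### E. Proof of Theorem 2

Suppose that $\mathcal B$ solves $\mathrm{DvR}(r,\alpha,\beta,\kappa)$. We solve $\mathrm{DvR}(2,1-1/M,1-1/M-\eta,\kappa)$ for a sufficiently small $\eta>0$. Put

$$n=\lfloor N^{1/\theta}\rfloor,\qquad q=n^{\alpha-r+1},\qquad \lambda=-\binom nr\ln(1-q)=\Theta(n^{1+\alpha}).$$

**The reduction.** Use $T_{M,s}$ with $s=rj$, and answer "dense" if $G$ is not tame. Divide the ports into $r$ blocks of size $j$. For each pinning, do the following.

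1. Let $\Pi_a$ be the product of the pools in block $a$. By (T3), $|\Pi_a|=\Theta(n)$. Partition $(0,1]$ into equal intervals indexed by $\Pi_a$. Choose independent uniform permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,n\}$.
2. For each active hub and each $a$, draw $U_a$ uniformly from the interval indexed by the hub's labels in block $a$, and put $v_a=\pi_a(\lceil nU_a\rceil)$. Discard the hub if two of the $v_a$ coincide. Otherwise, the hub *proposes* the hyperedge $\{v_1,\dots,v_r\}$.
3. If some hyperedge is proposed more than $\Lambda$ times, answer "dense".
4. Draw $\Lambda$ independent Poisson variables of mean $\lambda$. If their sum exceeds the number of proposing hubs, answer "dense". Otherwise, choose uniformly random disjoint groups of proposing hubs with these sizes. The proposals of each group form a hypergraph.
5. Run $\mathcal B$ on these $\Lambda$ hypergraphs. If a majority of its answers are "dense", answer "dense".

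If no pinning produces the answer "dense", answer "random".

**Random inputs.** Fix a pinning and condition on pools satisfying (T3). By (L2), the proposals are independent uniform $r$-sets, and it is overwhelmingly likely that there are $\Theta(N)$ of them. By (2), we have $N=o(n^r)$ and $\Lambda\lambda=o(N)$. So it is overwhelmingly likely that steps 3 and 4 do not stop.

A Poisson number of independent uniform $r$-sets, with mean $\lambda$, forms exactly $\mathcal G_r(n,q)$. Up to an error of $N^{-\omega(1)}$, step 5 therefore receives $\Lambda$ independent samples from this distribution. It answers "dense" with probability at most $e^{-\Omega(\Lambda)}+N^{-\omega(1)}$. A union bound over pinnings, together with Lemma 1, completes this case.

**Dense inputs.** Apply Lemma 2 with $K=\lfloor N^\kappa\rfloor$ and $D=K^{1-1/M-\eta}$. We may assume that $G$ is tame. Constants in $O(\eta)$ below depend only on $r,M,j$.

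We obtain a pinning with $|S_i|=O(\Lambda K^{1/M+\eta})$ and $\Omega(\Lambda^{-s}K^{1-sM\eta})$ stars on these sets. Call an active hub *good* if all its labels lie in the sets $S_i$. A hub has at most one selected star. Hence (L1) and a Chernoff bound give at least $n^{\kappa\theta-O(\eta)}$ good hubs w.h.p.

Over the choice of permutations, each hub is discarded with probability at most $r^2/n$. By Markov's inequality, w.h.p. at least half the good hubs remain. Each element of $\Pi_a$ can produce only $O(1)$ values of $v_a$. Consequently, all proposals of good hubs lie within one set $R$ of at most $n^{\kappa+O(\eta)}$ vertices.

If step 3 or 4 stops, the answer is correct. Otherwise, w.h.p. every group samples at least $\lambda/2$ hubs from a set of at most $N$. The Chernoff bound for sampling without replacement shows that w.h.p. every group contains at least

$$n^{\kappa\theta+1+\alpha-\theta-O(\eta)}$$

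good hubs. Passing to distinct hyperedges loses at most a factor $\Lambda$. Passing to a suitable set of $k=\lfloor n^\kappa\rfloor$ vertices, by sampling from $R$ or extending it, loses at most $n^{O(\eta)}$.

By (2), $\kappa\theta+1+\alpha-\theta>\kappa(1+\beta)$. For small enough $\eta$, each of the $\Lambda$ hypergraphs thus has $k$ vertices spanning at least $k^{1+\beta}$ hyperedges. Step 5 then answers "dense" w.h.p. ∎

### F. Proof of Theorem 3

By (1) and a union bound, w.h.p. for every $u\ge1$, every set of $u$ vertices in $\mathcal G_r(n,q)$ spans at most

$$e^2u^rq+2u\ln n \tag{3}$$

hyperedges. Take $\kappa=1/2$ and $k=\lfloor\sqrt n\rfloor$ throughout. In each part, we exhibit a gap between the random and dense cases. An algorithm with a smaller ratio would distinguish them, contradicting Theorem 2.

For (a) and (b), let $\delta>0$ be small, and set $\alpha=1-\delta$ and $\beta=1-3\delta$. For every $r\ge3$, condition (2) holds with $M=2$ and $j=1$. So only Conjecture 1 at $(1/2,1/2)$ is needed.

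**(a)** Take $r=3$. In the complete graph on the same vertices, give a triangle weight $1$ if it is a hyperedge and weight $n^{-3}$ otherwise. By (3), the optimum is $O(k\ln n)$ in the random case. It is at least $k^{1+\beta}$ in the dense case. The gap is $\Omega(n^{1/2-3\delta/2}/\ln n)$.

**(b)** Take $r\ge\max\{3,1/\delta\}$, and ask for $\lceil k^{1+\beta}\rceil=\Theta(n^{1-3\delta/2})$ hyperedges with smallest union. If there are too few hyperedges, answer "random". If there are more than $n^2$, answer "dense". We may thus assume $m\le n^2$.

In the dense case, the optimum is at most $k$. In the random case, (3) shows that $n^{1-2\delta}$ vertices span only $O(n^{1-2\delta}\ln n)$ hyperedges, so the optimum exceeds $n^{1-2\delta}$. The gap is at least $n^{1/2-2\delta}\ge m^{1/4-\delta}$.

**(c)** Set $\alpha=(r-1)/2$ and $\beta=\alpha-\delta$, so that $k^rq=O(k)$. By (3), the optimum is $O(k\ln n)$ in the random case, and it is at least $k^{1+\beta}$ in the dense case. The gap is $\Omega(n^{(r-1)/4-\delta/2}/\ln n)$.

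Choosing $\delta$ sufficiently small in terms of $\epsilon$ proves all three parts. ∎

### G. Proof of Proposition 1

Let $V$ be the largest number of triangles on at most $3k$ vertices. If $t<k$, taking all triangles proves the claim, so assume $t\ge k$. For $\{i,j,l\}=\{1,2,3\}$, the following four rules give lower bounds on $V$, the last three by taking expectations.

1. Take any $k$ triangles. This gives $V\ge k$.
2. Take $k$ random vertices from each part. This gives $V\ge tn^{-3/2}$.
3. Take $k$ random edges between parts $j$ and $l$, and $k$ random vertices of part $i$. This gives $V\ge t/(nd_{jl})$.
4. Take a vertex of part $i$ lying in at least $t/n$ triangles, and up to $k$ random neighbors in each other part. This gives $V\ge(t/n)\min\{1,k/d_{ij}\}\min\{1,k/d_{il}\}$.

It suffices to prove $V^4\ge t^2n^{-3/2}$.

If all three degrees are at least $k$, multiply the three instances of rule 4. This gives $V^3\ge t^3/(d_{12}d_{13}d_{23})^2\ge t$. Now multiply by rule 2.

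If exactly one degree is below $k$, say $d_{23}$, multiply rule 4 for $i=2,3$ by rule 3 for $i=1$. This gives $V^3\ge t^3/(n^2d_{12}d_{13}d_{23})\ge t^2/n^2$. Now multiply by rule 1.

If at least two degrees are below $k$, rule 4 gives $V\ge t/n$. Together with rule 1, this yields $V^4\ge t^2/n$. ∎
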